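\documentclass[twoside,12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\dP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\veps}{\varepsilon}
\newcommand{\bPhi}{\overline{\Phi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{Non-Gaussian moderate deviations for the self-normalized Ewens-Pitman process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $K_n$ be the number of blocks of an Ewens-Pitman partition of $\{1,\ldots,n\}$ with parameters $\alpha\in]0,1[$ and $\theta>-\alpha$, and let $P_n$ be the empirical distribution of the block sizes. Bercu and Favaro obtained a Gaussian limit in $\ell^2$ for $Q_n=\sqrt{K_n}(P_n-p_\alpha)$, where $p_\alpha$ is the Sibuya distribution. We show that this limit ceases to govern the tails of $Q_n$ at the level $\sqrt{\log n}$, although $K_n$ grows like $n^\alpha$. If $1\ll x_n\ll\sqrt n$ and $(\alpha+\theta)x_n^{-2}\log n\to\tau\in[0,+\infty]$, then $Q_n/x_n$ satisfies a large deviation principle in $\ell^2$, with an explicit rate function which is Gaussian for $\tau=+\infty$ and not even convex otherwise. For each coordinate we find the exact tail asymptotics across the transition. This gives the exact range of the normal approximation for the proportion of singletons, which estimates $\alpha$. Moreover, for $\sqrt{\log n}\ll x_n\ll\sqrt n$, we determine the best tail exponent at a given $\alpha$ among all estimators satisfying an exponential consistency condition. It is strictly below the Fisher information bound for all values of $\alpha$ but one. Finally, we answer two questions of Bercu and Favaro by proving that $P_n$ satisfies a large deviation principle with speed $\log n$.
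\end{abstract}

{\small\noindent\textbf{\textit{Keywords:}} Cram\'er zone; Ewens-Pitman model; moderate deviations; relative entropy; Sibuya distribution}

\section{Introduction}

The Ewens-Pitman model \citep{Pit95,Pit06} is a two-parameter family of consistent exchangeable random partitions of the sets $[n]=\{1,\ldots,n\}$. Throughout the paper, $\alpha\in]0,1[$ and $\theta>-\alpha$ are fixed. Write $K_n$ for the number of blocks, $K_{r,n}$ for the number of blocks of size $r$, and $(a)^{(n)}=a(a+1)\cdots(a+n-1)$. If $\sum_r rk_r=n$ and $\sum_r k_r=k$, then
\begin{equation}\label{EP}
\dP(K_{1,n}=k_1,\ldots,K_{n,n}=k_n)=\frac{n!\,(1+\theta/\alpha)^{(k-1)}}{\alpha\,(1+\theta)^{(n-1)}}\prod_{r=1}^n\frac{p_\alpha(r)^{k_r}}{k_r!},
\end{equation}
where $p_\alpha(r)=\alpha(1-\alpha)^{(r-1)}/r!$ defines the Sibuya distribution $p_\alpha$ on the positive integers. By \citet[Theorem 3.8]{Pit06}, there is a positive random variable $S_{\alpha,\theta}$, having a density, such that
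\begin{equation}\label{DIV}
\lim_{n\to+\infty}\frac{K_n}{n^\alpha}=S_{\alpha,\theta}\qquad\text{a.s.}
\end{equation}

Set $P_{r,n}=K_{r,n}/K_n$. The sequence $P_n=(P_{1,n},P_{2,n},\ldots)$ is the self-normalized Ewens-Pitman process of \citet{BF26}. Their main theorem states that
\[
Q_n=(Q_{1,n},Q_{2,n},\ldots)=\sqrt{K_n}\,(P_n-p_\alpha)
\]
converges in distribution in $\ell^2$ to the centered Gaussian vector with covariance $\Gamma_\alpha=\mathrm{diag}(p_\alpha)-p_\alpha p_\alpha^T$. They use it to propose confidence sets for $p_\alpha$ and $\alpha$. They also ask whether $P_n$ satisfies a large deviation principle (LDP), in finite or infinite dimension.

The same limit arises for an independent Sibuya sample. For such a sample of size $n^\alpha$, each coordinate has Gaussian tails with relative error $o(1)$ up to the level $o(n^{\alpha/6})$, and the Gaussian rate function is valid up to $o(n^{\alpha/2})$. It is natural to try to extend the theorem of Bercu and Favaro to these ranges. We show that this is impossible for all values of the parameters, and we determine what happens instead.

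\begin{remark}
Large and moderate deviations are known for the counts $K_n$ and $K_{r,n}$ under deterministic normalizations \citep{FH98,FF15,FFG18}; see \citet{Yao26} for hierarchical models. They concern counts much larger than $n^\alpha$. Recent results on fluctuations include \citet{Wang26}, \citet{GW26} and \citet{MS26}, the last of which contains a finite-dimensional Gaussian limit for $P_n$ given $K_n$. We know of no earlier result on the tails of $Q_n$.
\end{remark}

\subsection{Main results}

Let $\cP\subset\ell^2$ be the set of probability vectors and $\|\cdot\|$ the norm of $\ell^2$. On $\cP$, the weak, $\ell^1$ and $\ell^2$ topologies coincide. Put $H(q\,|\,p_\alpha)=\sum_r q_r\log(q_r/p_\alpha(r))$ for $q\in\cP$, and $H(q\,|\,p_\alpha)=+\infty$ for $q\notin\cP$. The rate function of the Gaussian limit is
\[
I_0(y)=\frac12\sum_{r=1}^\infty\frac{y_r^2}{p_\alpha(r)}
\]
if $y\in\ell^1$ and $\sum_r y_r=0$, and $I_0(y)=+\infty$ otherwise. For $y\in\ell^2$ and $u>0$, define
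\[
I_u(y)=\frac{H(p_\alpha+uy\,|\,p_\alpha)}{u^2}\qquad\text{and}\qquad J(y)=\inf_{u\geq0}I_u(y).
\]

\begin{thm}\label{T-MDP}
Assume that $x_n\to+\infty$, $x_n=o(\sqrt n)$ and
\[
\lim_{n\to+\infty}\frac{(\alpha+\theta)\log n}{x_n^2}=\tau\in[0,+\infty].
\]
Then $(Q_n/x_n)$ satisfies an LDP in $\ell^2$ with speed $x_n^2$ and good rate function
\[
J_\tau(y)=\min\big(I_0(y),\,\tau+J(y)\big).
\]
For every $\tau<+\infty$, the function $J_\tau$ is not convex, and in particular $J_\tau\neq I_0$.
\end{thm}

The reason is that the partition can choose its own sample size. Having about $x_n^2/u^2$ blocks costs only a factor $n^{-(\alpha+\theta)}e^{o(x_n^2)}$. It turns a moderate deviation of $Q_n$ into a large deviation of $P_n$, which may be cheaper. This also affects confidence balls. Let $\lambda_\alpha$ be the largest eigenvalue of $\Gamma_\alpha$, and let
\[
\gamma_\alpha=\inf_{q\in\cP,\ q\neq p_\alpha}\frac{H(q\,|\,p_\alpha)}{\|q-p_\alpha\|^2}.
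\]

\begin{cor}\label{C-BALL}
Under the assumptions of Theorem \ref{T-MDP},
\[
\lim_{n\to+\infty}\frac1{x_n^2}\log\dP(\|Q_n\|>x_n)=-\min\Big(\frac1{2\lambda_\alpha},\,\tau+\gamma_\alpha\Big).
\]
Moreover, $\gamma_\alpha<1/(2\lambda_\alpha)$ for all $\alpha\geq1/2$ and for all but finitely many $\alpha<1/2$.
\end{cor}

For a single coordinate we can go beyond the logarithmic scale. Let $\cN$ be a standard normal variable and $\bPhi(x)=\dP(\cN>x)$. For $a\in]0,1[$ with $a\neq1/2$, put
\[
\kappa(a)=\frac1{1-2a}\log\frac{1-a}a,
\]
which is strictly less than $1/(2a(1-a))$. Also put $c_{\alpha,\theta}=\Gamma(1+\theta)/(\Gamma(1+\theta/\alpha)\Gamma(1-\alpha))$.

\begin{thm}\label{T-EXACT}
Fix $r\geq1$ and a sign $\pm$. Let $a=p_\alpha(r)$ for the sign $+$ and $a=1-p_\alpha(r)$ for the sign $-$. Set $\sigma^2=a(1-a)$ and $\delta=1-2a$, and assume that $x_n\to+\infty$.
\begin{enumerate}
\item[(i)] If $a<1/2$ and $x_n=o(n^{\alpha/2})$, then
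\begin{equation}\label{TWO}
\dP(\pm Q_{r,n}>x_n)\sim\bPhi\Big(\frac{x_n}\sigma\Big)+A\,\Psi\Big(\frac{x_n^2}\delta\Big)\frac{x_n^{2\theta/\alpha}}{n^{\alpha+\theta}}\,e^{-\kappa(a)x_n^2},
\end{equation}
where the constant $A$ and the positive, continuous, $1$-periodic function $\Psi$ are
\[
A=\frac{c_{\alpha,\theta}\,p_\alpha(r)}{(1-p_\alpha(r))\,\delta^{1+2\theta/\alpha}},\qquad
\Psi(h)=\sum_{d\in\mathbb Z}\Big(\frac{1-a}a\Big)^{h-d}\,\dP\big(\sigma^2\cN^2>\delta(h-d)\big).
\]
\item[(ii)] If $a>1/2$ and $x_n/n^{\alpha/6}\to z\in[0,+\infty[$, then
\[
\lim_{n\to+\infty}\frac{\dP(\pm Q_{r,n}>x_n)}{\bPhi(x_n/\sigma)}=\E\Big[\exp\Big(-\frac{(2a-1)z^3}{6\sigma^4\sqrt{S_{\alpha,\theta}}}\Big)\Big].
\]
\item[(iii)] If $a=1/2$, which means $r=1$ and $\alpha=1/2$, and if $x_n/n^{1/8}\to z\in[0,+\infty[$, then the same ratio converges to $\E[\exp(-4z^4/(3S_{\alpha,\theta}))]$.
\end{enumerate}
\end{thm}

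The same estimates answer both large deviation questions of \citet[Section 3]{BF26}. The probabilities turn out to be only polynomially small, and the rate function is flat. We write $\asymp$ when a ratio is bounded above and below by positive constants.

\begin{thm}\label{T-LDP}
If a Borel set $D\subset\cP$ has nonempty interior in $\cP$ and its closure does not contain $p_\alpha$, then $\dP(P_n\in D)\asymp n^{-(\alpha+\theta)}$ as $n\to+\infty$. Hence $(P_n)$ satisfies an LDP in $\cP$ with speed $\log n$, whose rate function equals $0$ at $p_\alpha$ and $\alpha+\theta$ elsewhere. The same LDP holds for $(P_{1,n},\ldots,P_{d,n})$ in the simplex $\{q\in[0,1]^d:q_1+\cdots+q_d\leq1\}$, with the zero at $(p_\alpha(1),\ldots,p_\alpha(d))$.
\end{thm}

\begin{remark}
Two ingredients have close precedents. Polynomial deviations caused by a small random sample size are well known for Galton-Watson processes in the Schr\"oder case \citep{Ath94,NV03,FW08}. Optimizing a Cram\'er transform over the length of a standardized sum is the key to the work of \citet{Shao95} and \citet{KW14} on scan statistics. Case (i) of Theorem \ref{T-EXACT} corresponds to the logarithmic case of Kabluchko and Wang, and (ii) and (iii) to their superlogarithmic case. The constant $\kappa(a)$ is that of \citet{Hoe63} and \citet{KS98}.
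\end{remark}

\subsection{Consequences for the estimation of $\alpha$}

\citet{BF26} estimate $\alpha$ by $\widehat\alpha_n=P_{1,n}$, and show that $\sqrt{K_n}(\widehat\alpha_n-\alpha)$ is asymptotically centered normal with variance $\alpha(1-\alpha)$. Theorem \ref{T-EXACT} gives the exact range of this approximation.

\begin{cor}\label{C-ZONE}
Let $x_n\to+\infty$. In order that
\begin{equation}\label{ZONE}
\lim_{n\to+\infty}\ \sup_{0\leq x\leq x_n}\left|\frac{\dP(\sqrt{K_n}\,|\widehat\alpha_n-\alpha|>x)}{2\bPhi\big(x/\sqrt{\alpha(1-\alpha)}\big)}-1\right|=0,
\end{equation}
it is necessary and sufficient that $x_n=o(n^{1/8})$ if $\alpha=1/2$, and that
\begin{equation}\label{ZONE2}
\Big(\frac1{2\alpha(1-\alpha)}-\kappa(\alpha)\Big)x_n^2-(\alpha+\theta)\log n+\Big(\frac12+\frac\theta\alpha\Big)\log\log n\longrightarrow-\infty
\end{equation}
if $\alpha\neq1/2$.
\end{cor}

One may hope that a better estimator removes the obstruction. The Fisher information of the Sibuya family is $\cI(\alpha)=\pi/(\alpha\sin\pi\alpha)$ \citep{Kor25}, and the maximum likelihood estimator normalized by $\sqrt{K_n}$ has asymptotic variance $1/\cI(\alpha)$ \citep{KMK22}. The efficient Gaussian tail exponent is therefore $\cI(\alpha)/2$.

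Fix a sequence $(x_n)$. An estimator is a sequence $(T_n)$ of real functions of the partition of $[n]$. We call it \emph{exponentially consistent} at the scale $(x_n)$ if, for all parameters $\beta\in]0,1[$, $\vartheta>-\beta$ and all $\veps>0$,
\begin{equation}\label{CONS}
\limsup_{n\to+\infty}\frac1{x_n^2}\log\dP_{\beta,\vartheta}\big(\sqrt{K_n}\,|T_n-\beta|>\veps x_n\big)<0.
\end{equation}
Some such condition is needed to exclude constant estimators. It holds whenever the normalized error divided by $x_n$ satisfies, for all parameters, an LDP with speed $x_n^2$ and a good rate function vanishing only at $0$. In the range considered below, it holds for $\widehat\alpha_n$ by Theorem \ref{T-MDP}. Let $\psi=\Gamma'/\Gamma$ and
\[
B(\alpha)=\inf_{\beta\in]0,1[,\ \beta\neq\alpha}\frac{H(p_\beta\,|\,p_\alpha)}{(\beta-\alpha)^2}.
\]

\begin{thm}\label{T-EST}
Assume that $x_n^2/\log n\to+\infty$ and $x_n=o(\sqrt n)$. Every exponentially consistent estimator satisfies, for all $\alpha\in]0,1[$ and $\theta>-\alpha$,
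\begin{equation}\label{ESTLB}
\liminf_{n\to+\infty}\frac1{x_n^2}\log\dP_{\alpha,\theta}\big(\sqrt{K_n}\,|T_n-\alpha|>x_n\big)\geq-B(\alpha).
\end{equation}
The constant is optimal: for each $\alpha$ and $\veps>0$, there is an exponentially consistent estimator, depending on $\alpha$ and $\veps$, for which the corresponding upper limit is at most $-B(\alpha)+\veps$. Moreover,
\[
B(\alpha)<\frac{\cI(\alpha)}2\qquad\text{for all }\alpha\neq\alpha_*,
\]
where $\alpha_*$ is the unique root in $]0,1[$ of $3\psi(\alpha)-\psi(1-\alpha)-2\psi(1)=1/\alpha$. Equality holds at $\alpha_*$.
\end{thm}

Numerically, $\alpha_*\approx0.72$. Thus, at these scales, no estimator has the efficient Gaussian moderate deviations for all parameters. Formula \eqref{KL} below with $\beta=1/2$ also shows that $B(\alpha)$ grows at most logarithmically as $\alpha$ tends to $0$ or $1$. Near these endpoints, even the exponent $1/(2\alpha(1-\alpha))$ suggested by the Gaussian limit of $\widehat\alpha_n$ is out of reach of every exponentially consistent estimator.

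\subsection{Organization of the paper}

Theorem \ref{T-MDP} and Corollary \ref{C-BALL} are proved in Section \ref{S2}. Section \ref{S3} deals with Theorems \ref{T-EXACT} and \ref{T-LDP} and Corollary \ref{C-ZONE}, and Section \ref{S4} with Theorem \ref{T-EST}. Section \ref{S5} lists two open questions. Estimates for sums of independent variables are gathered in the appendix.

In the proofs we write $x=x_n$, $p=p_\alpha$ and $p_r=p_\alpha(r)$. The letters $c$ and $C$ denote positive constants which may change from line to line and do not depend on $n$, $k$, $m$ or $x$.

\section{Proof of Theorem \ref{T-MDP}}\label{S2}

We compare the block sizes with an independent sample, by letting one large block absorb the constraint that they sum to $n$.

\subsection{The conditioned sample construction}

Let $X_1,X_2,\ldots$ be independent with law $p$. Let $S_k=X_1+\cdots+X_k$, let $L_k$ be the empirical distribution of $X_1,\ldots,X_k$, and put $Z_k=\sqrt k(L_k-p)$. Then $\|Z_k\|\leq\sqrt{2k}$, and changing one $X_i$ moves $Z_k$ by at most $2$. Comparing \eqref{EP} with the multinomial distribution gives the classical identity
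\begin{equation}\label{REP}
\dP(K_n=k,\,P_n\in D)=w_{n,k}\,\dP(L_k\in D,\,S_k=n),\qquad
w_{n,k}=\frac{n!\,(1+\theta/\alpha)^{(k-1)}}{\alpha\,k!\,(1+\theta)^{(n-1)}}.
\end{equation}
The sequence $(p_r)$ is strictly decreasing, and
\[
p_n\sim\frac{\alpha\,n^{-1-\alpha}}{\Gamma(1-\alpha)},\qquad \dP(X_1>n)=\frac{(1-\alpha)^{(n)}}{n!}\asymp n^{-\alpha}.
\]
Put $\rho=1+\theta/\alpha>0$ and
\[
\nu_n(k)=\frac{k^{\theta/\alpha}}{n^{\alpha+\theta}}=\frac1k\Big(\frac k{n^\alpha}\Big)^\rho.
\]
By Stirling's formula,
\begin{equation}\label{W}
kp_nw_{n,k}\asymp\nu_n(k)\quad(1\leq k\leq n),\qquad kp_nw_{n,k}\sim c_{\alpha,\theta}\,\nu_n(k)\quad(n\geq k\to+\infty).
\end{equation}
In particular $w_{n,k}\leq Cn^C$. Comparison with integrals gives
\begin{equation}\label{SUMS}
\sum_{k\leq tn^\alpha}\nu_n(k)\leq Ct^\rho\quad(t>0),\qquad
\sum_{k>tn^\alpha}\nu_n(k)e^{-ck/n^\alpha}\leq Ce^{-ct/2}\quad(t\geq1).
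\end{equation}

\begin{lem}\label{L-UP}
For all $n\geq1$, all real $m\geq1$ and every Borel set $D\subset\ell^2$,
\[
\dP(Q_n\in D)\leq Cm^2\sum_{k\leq mn^\alpha}\nu_n(k)\,\dP\big(\mathrm{dist}(Z_k,D)\leq2\big)+Ce^{-c\sqrt m},
\]
where $c$ and $C$ depend only on $\alpha$ and $\theta$.
\end{lem}

\begin{proof}
Let $M_n$ be the size of the largest block. The event $\{M_n\leq n/m\}$ is empty unless $m\leq n$. Given block sizes for which it occurs, two fixed elements of $[n]$ share a block with probability at most $1/m$, by exchangeability. So the first $j=\lfloor\sqrt m\rfloor$ elements lie in distinct blocks with probability at least $1/2$. By consistency and \eqref{EP},
\[
\dP(M_n\leq n/m)\leq2\,\dP(K_j=j)=2\prod_{i=1}^{j-1}\frac{\theta+i\alpha}{\theta+i}\leq Ce^{-c\sqrt m}.
\]
On the other hand, \eqref{REP} and symmetry give
\[
\dP(K_n=k,\,Q_n\in D,\,M_n>n/m)\leq kw_{n,k}\,\dP(Z_k\in D,\,S_k=n,\,X_k>n/m).
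\]
Given $X_1,\ldots,X_{k-1}$, at most one value of $X_k$ realizes the last event, and this value has probability at most $Cm^2p_n$. If such a value exists, then $S_{k-1}<n$, and $\mathrm{dist}(Z_k,D)\leq2$ whatever the actual value of $X_k$. By \eqref{W}, the right-hand side is therefore at most
\[
Cm^2\nu_n(k)\,\dP\big(\mathrm{dist}(Z_k,D)\leq2,\ S_{k-1}<n\big).
\]
Finally, $\dP(S_{k-1}<n)\leq\dP(X_1\leq n)^{k-1}\leq Ce^{-ck/n^\alpha}$. By \eqref{SUMS}, the indices $k>mn^\alpha$ contribute at most $Cm^2e^{-cm}$, and the lemma follows.
\end{proof}

\begin{lem}\label{L-TYPE}
Let $q\in\cP$ have finite support, and let $k_n\to+\infty$ be integers with $k_n=o(n)$. There is a sequence $q^{(n)}\to q$ in $\cP$, not depending on the parameters, such that for all $(\alpha,\theta)$,
\[
\log\dP_{\alpha,\theta}(K_n=k_n,\,P_n=q^{(n)})=-(\alpha+\theta)\log n-k_nH(q\,|\,p_\alpha)+o(k_n).
\]
\end{lem}

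\begin{proof}
Suppose that $q$ is supported by $[d]$, and write $k=k_n$. Choose integers $m_1,\ldots,m_d\geq0$ with sum $k-1$ and $m_r/k\to q_r$. Then $\ell=n-\sum_r rm_r\sim n$. Let $q^{(n)}$ correspond to $m_r$ blocks of size $r$ for each $r\leq d$, together with one block of size $\ell$. For large $n$, the probability in question is
\[
kp_\ell w_{n,k}\times(k-1)!\prod_{r=1}^d\frac{p_r^{m_r}}{m_r!}.
\]
By \eqref{W}, the logarithm of the first factor is $-(\alpha+\theta)\log n+O(\log k)$. By Stirling's formula, that of the second is $-kH(q\,|\,p)+o(k)$.
\end{proof}

\subsection{Properties of the rate function}

Let $u\geq0$. We have $I_u(y)=+\infty$ unless $y\in\ell^1$, $\sum_r y_r=0$ and $p+uy\geq0$. Under these conditions, Taylor's formula gives
\begin{equation}\label{TAYLOR}
I_u(y)=\int_0^1(1-s)\sum_{r=1}^\infty\frac{y_r^2}{p_r+suy_r}\,ds.
\end{equation}
In particular, if $y$ has zero sum and $(y_r/p_r)$ is bounded, then as $u\to0$,
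\begin{equation}\label{SKEW}
I_u(y)=I_0(y)-\frac u6\sum_{r=1}^\infty\frac{y_r^3}{p_r^2}+O(u^2).
\end{equation}

\begin{lem}\label{L-RATE}
The functions $I_0$ and $J$ have compact level sets in $\ell^2$ and are positively homogeneous of degree $2$. Moreover $J(y)\geq\|y\|^2/2$, and $J_\tau$ is not convex if $\tau<+\infty$.
\end{lem}

\begin{proof}
Homogeneity follows from $I_u(ty)=t^2I_{tu}(y)$ for $t>0$. Suppose that $I_u(y)<+\infty$, and put $\bar y_d=\sum_{r>d}|y_r|$ and $\bar p_d=\sum_{r>d}p_r$. The Cauchy-Schwarz inequality in \eqref{TAYLOR} gives
\begin{equation}\label{CS}
I_u(y)\geq\frac12\|y\|_{\ell^1}^2\geq\frac12\|y\|^2\qquad\text{and}\qquad I_u(y)\geq\int_0^1\frac{(1-s)\,\bar y_d^{\,2}}{\bar p_d+su\,\bar y_d}\,ds.
\end{equation}
Consider sequences $(u_j)$ and $(y^j)$ with $I_{u_j}(y^j)\leq t+1/j$. After extraction, $u_j\to u\in[0,+\infty]$. If $u=+\infty$, then $\|y^j\|\leq2/u_j\to0$, and $J(0)=0$.

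Assume that $u<+\infty$. The integral in \eqref{CS} increases with $\bar y_d$ and decreases with $u$. It tends to infinity as $\bar p_d\to0$ when the other two quantities are fixed and positive. So $(y^j)$ is bounded in $\ell^1$ and has uniformly small tails. A subsequence converges in $\ell^1$ to some $y$, which has zero sum and satisfies $p+uy\geq0$. Fatou's lemma in \eqref{TAYLOR} gives $I_u(y)\leq t$. Hence $\{J\leq t\}$ is compact. Taking $u_j=0$, so is $\{I_0\leq t\}$.

For the last assertion, let $y'_r=-p_rr^{\alpha/4}$ for even $r$, and $y''_r=p_rr^{\alpha/2}$ for odd $r\geq3$. Set the other coordinates with $r\geq2$ to zero, and choose $y_1'$ and $y''_1$ so that both vectors have zero sum. Then $I_0(y')<+\infty$, and $I_u(y'')<+\infty$ for small $u>0$. So $J_\tau$ is finite at $y'$ and $y''$. At their midpoint $y$, we have $I_0(y)=+\infty$ because of the odd coordinates, while $p+uy$ has a negative even coordinate for every $u>0$. Thus $J_\tau(y)=+\infty$.
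\end{proof}

\subsection{The large deviation upper bound}

We use two classical results. By Sanov's theorem \citep[Theorem 6.2.10]{DZ98}, $(L_k)$ satisfies an LDP in $\cP$ with speed $k$ and rate function $H(\cdot\,|\,p)$. By the moderate deviation principle for bounded, independent and identically distributed vectors in a separable Hilbert space \citep{dA92,Led92}, if $x\to+\infty$ and $x/\sqrt k\to0$, then $Z_k/x$ satisfies an LDP in $\ell^2$ with speed $x^2$ and rate function
\begin{equation}\label{LEG}
\sup_{f\in\ell^2}\Big(\langle f,y\rangle-\frac12\langle f,\Gamma_\alpha f\rangle\Big)=I_0(y).
\end{equation}
To check \eqref{LEG}, note that $\langle f,\Gamma_\alpha f\rangle=\mathrm{Var}\,f(X_1)\leq\sum_r p_rf_r^2$, so the supremum is at least $\frac12\sum_r y_r^2/p_r$. Suppose that this series converges. If $\sum_r y_r=0$, the Cauchy-Schwarz inequality gives equality. Otherwise, taking $f=t\mathbf 1_{[d]}$ with $d\to+\infty$ and then $t\to\pm\infty$ shows that the supremum is infinite.

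\begin{lem}\label{L-UB}
For every closed set $F\subset\ell^2$, we have $\limsup_n x^{-2}\log\dP(Q_n/x\in F)\leq-\inf_FJ_\tau$.
\end{lem}

\begin{proof}
We may assume that $0\notin F$. Let $F^\veps$ be the closed $\veps$-neighborhood of $F$, with $\veps$ so small that $0\notin F^{2\veps}$. Fix $s\in]0,1[$ and take $m=x^6$. Let $k_n$ maximize
\[
V_n(k)=\Big(\frac k{n^\alpha}\Big)^{s\rho}\,\dP(Z_k/x\in F^\veps)
\]
over $k\leq mn^\alpha$. Since $\sum_{k\leq mn^\alpha}k^{-1}(k/n^\alpha)^{(1-s)\rho}\leq Cm^\rho$, Lemma \ref{L-UP} gives, for large $n$,
\[
\dP(Q_n/x\in F)\leq Cx^CV_n(k_n)+Ce^{-cx^3}.
\]
If $V_n(k_n)>0$, then $u_n=x/\sqrt{k_n}\leq\sqrt2/\veps$. It is thus enough to bound $V_n(k_n)$ along subsequences on which $u_n\to u\in[0,+\infty[$.

If $u=0$, then $(k_n/n^\alpha)^{s\rho}\leq x^{6\rho}$, and the moderate deviation principle gives
\[
\limsup x^{-2}\log V_n(k_n)\leq-\inf_{F^\veps}I_0.
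\]
If $u>0$, then $x^{-2}\log\big((k_n/n^\alpha)^{s\rho}\big)\to-s\tau$, because $\alpha\rho=\alpha+\theta$. Moreover $Z_{k_n}/x=(L_{k_n}-p)/u_n$, so for large $n$ the event in $V_n(k_n)$ implies $L_{k_n}\in p+uF^{2\veps}$. Sanov's theorem gives
\[
\limsup x^{-2}\log V_n(k_n)\leq-s\tau-\inf_{F^{2\veps}}I_u.
\]
The upper limit in the lemma is therefore at most $-\min(\inf_{F^{2\veps}}I_0,\ s\tau+\inf_{F^{2\veps}}J)$. Let $s\to1$, and then let $\veps\to0$ using the compactness of the level sets.
\end{proof}

\subsection{The large deviation lower bound}

The next lemma, together with Lemmas \ref{L-RATE} and \ref{L-UB}, proves Theorem \ref{T-MDP}.

\begin{lem}
For every open set $O\subset\ell^2$, we have $\liminf_n x^{-2}\log\dP(Q_n/x\in O)\geq-\inf_OJ_\tau$.
\end{lem}

\begin{proof}
Denote the lower limit by $\mathcal L$, and let $y\in O$. We first claim that
\begin{equation}\label{LB1}
\mathcal L\geq-\tau-I_u(y)\qquad\text{for all }u>0.
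\end{equation}
We may assume that $q=p+uy$ has finite relative entropy. The law $q$ conditioned on $[d]$ converges to $q$ as $d\to+\infty$, and its relative entropy converges to that of $q$. So we may also assume that $q$ has finite support. Apply Lemma \ref{L-TYPE} with $k_n=\lceil x^2/u^2\rceil=o(n)$. On the event considered there, $Q_n/x$ is deterministic and converges to $y$. This proves \eqref{LB1}.

It remains to show that $\mathcal L\geq-I_0(y)$ when $I_0(y)<+\infty$. By truncating $y$ and correcting its first coordinate, we may assume that $y$ has finite support and zero sum. If $\tau=0$, let $u\to0$ in \eqref{LB1} and use \eqref{SKEW}.

If $\tau>0$, then $x^2=O(\log n)$. Fix a small $t>0$, and let $tn^\alpha\leq k\leq2tn^\alpha$. For large $n$, the vector $q=p+xy/\sqrt k$ belongs to $\cP$ and satisfies $p/2\leq q\leq2p$. Let $\widetilde\dP$ be the law under which the $X_i$ are independent with distribution $q$, and set
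\[
\Omega_k=\{\|Z_k-xy\|\leq2,\ S_{k-1}<n/2\}.
\]
We have $\widetilde\E\|Z_k-xy\|^2\leq1$. For $t$ small enough, we also have
\[
\widetilde\dP(S_{k-1}\geq n/2)\leq\frac{2k}n\,\widetilde\E[\min(X_1,n)]\leq Ct\leq\frac14.
\]
Hence $\widetilde\dP(\Omega_k)\geq1/2$. Under $\widetilde\dP$, the log-likelihood ratio $\sum_{i\leq k}\log(q_{X_i}/p_{X_i})$ has mean $x^2I_{x/\sqrt k}(y)$ and variance at most $Cx^2$. By Chebyshev's inequality and \eqref{SKEW}, uniformly in $k$,
\[
\dP(\Omega_k)\geq\tfrac14\exp\big(-x^2I_{x/\sqrt k}(y)-Cx\big)=\exp\big(-x^2I_0(y)+o(x^2)\big).
\]
Now consider the values of $(X_1,\ldots,X_{k-1})$ which are compatible with $\Omega_k$. Their total probability is at least $\dP(\Omega_k)$. Given any of them, $X_k=n-S_{k-1}$ with probability at least $p_n$. In that case $S_k=n$, $X_k>n/2$ and $\|Z_k-xy\|\leq4$. When $S_k=n$, at most one of the $k$ variables exceeds $n/2$. So by symmetry, \eqref{REP} and \eqref{W},
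\[
\dP(K_n=k,\ \|Q_n-xy\|\leq4)\geq kp_nw_{n,k}\,\dP(\Omega_k)\geq c\,\nu_n(k)\,\dP(\Omega_k).
\]
The sum of $\nu_n(k)$ over our range of $k$ is bounded away from zero. Hence $\mathcal L\geq-I_0(y)$.
\end{proof}

\subsection{An application to the norm}

\begin{proof}[Proof of Corollary \ref{C-BALL}]
The function $\lambda\mapsto\sum_r p_r/(p_r-\lambda)$ has positive derivative on $]p_2,p_1[$ and goes from $-\infty$ to $+\infty$. Let $\lambda$ be its zero, and put $g_r=1/(p_r-\lambda)$ and $v_r=p_rg_r$. Then $\sum_r v_r=0$ and $p_rv_r=\lambda v_r+p_r$. It follows that $\Gamma_\alpha v=\lambda v$ and $I_0(v)=\|v\|^2/(2\lambda)$. As $\Gamma_\alpha\leq\mathrm{diag}(p)$, at most one eigenvalue exceeds $p_2$, so $\lambda=\lambda_\alpha$. Taking $f=y/\lambda_\alpha$ in \eqref{LEG} shows that $I_0(y)\geq\|y\|^2/(2\lambda_\alpha)$ for all $y$. Therefore
\[
\inf_{\|y\|=1}I_0(y)=\frac1{2\lambda_\alpha},\qquad\text{while}\qquad\inf_{\|y\|=1}\inf_{u>0}I_u(y)=\gamma_\alpha
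\]
by definition. The limit now follows from Theorem \ref{T-MDP} and homogeneity.

By \eqref{SKEW} applied to $\pm v$, we have $\gamma_\alpha<1/(2\lambda_\alpha)$ whenever $\mu(\alpha)=\sum_r p_rg_r^3\neq0$. Note that $g_r<0$ for $r\geq2$, and that $\sum_{r\geq2}p_r|g_r|=\alpha g_1$. If $\alpha\geq1/2$, Jensen's inequality gives
\[
\sum_{r\geq2}p_r|g_r|^3>\frac{(\alpha g_1)^3}{(1-\alpha)^2}\geq\alpha g_1^3,
\]
so $\mu(\alpha)<0$. The $p_\alpha(r)$ are polynomials in $\alpha$, bounded by $Cr^{-1-\mathrm{Re}\,\alpha}$ locally uniformly for complex $\alpha$. By the implicit function theorem, $\lambda_\alpha$ and $\mu(\alpha)$ are analytic on $]0,1[$. Thus the zeros of $\mu$ can accumulate only at $0$. But for small $\alpha$, the choice $q=(1,0,0,\ldots)$ gives directly
\[
\gamma_\alpha\leq\frac{\log(1/\alpha)}{(1-\alpha)^2}<\frac1{2\alpha}<\frac1{2\lambda_\alpha}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{T-EXACT} and \ref{T-LDP}}\label{S3}

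\subsection{A binomial decomposition}

Fix $r$ and the sign, and put $b=p_r$ and $E_n=\{\pm Q_{r,n}>x\}$. Let $N_k$ be the number of indices $i\leq k$ with $X_i=r$. Let $U_m$ be a sum of $m$ independent copies of $X_1$ conditioned on $X_1\neq r$. By \eqref{REP},
\begin{equation}\label{BIN}
\dP(K_n=k,\,K_{r,n}=j)=\dP(N_k=j)\,\omega_n(k,j),\qquad\omega_n(k,j)=w_{n,k}\,\dP(U_{k-j}=n-rj).
\end{equation}
A decomposition of this kind is also the starting point of \citet{MS26}. Let $B_k=N_k$ for the sign $+$ and $B_k=k-N_k$ for the sign $-$. Then $B_k$ is binomial with parameters $k$ and $a$, and the values of $j$ which realize $E_n$ have total binomial probability
\[
t_k(x)=\dP(B_k>ak+x\sqrt k).
\]
This vanishes if $x/\sqrt k\geq1-a$. For $0<u<1-a$, put
\[
\phi(u)=\frac1{u^2}\Big((a+u)\log\frac{a+u}a+(1-a-u)\log\frac{1-a-u}{1-a}\Big),\qquad\phi(0)=\frac1{2\sigma^2}.
\]
The next two lemmas are proved in the appendix. Since their asymptotic statements hold along arbitrary sequences, they hold uniformly.

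\begin{lem}\label{L-BIN}
Let $x\geq1$ and $u=x/\sqrt k<1-a$.
\begin{enumerate}
\item[(a)] We have $t_k(x)\leq e^{-x^2\phi(u)}$. For fixed $u_0<1-a$ and $u\leq u_0$, we have $t_k(x)\leq Cx^{-1}e^{-x^2\phi(u)}$.
\item[(b)] If $x\to+\infty$ and $u\to0$, then $t_k(x)\sim\bPhi(x/\sigma)\,e^{-x^2(\phi(u)-\phi(0))}$.
\item[(c)] The function $\phi$ is smooth on $[0,1-a[$, with $\phi'(0)=(2a-1)/(6\sigma^4)$, and $\phi''(0)=8/3$ if $a=1/2$. If $a\geq1/2$, then $\phi(u)\geq\phi(0)+\frac43u^2$. If $a<1/2$, then $\phi(u)\geq\kappa(a)+\frac43(u-\delta)^2$.
\end{enumerate}
\end{lem}

\begin{lem}\label{L-LOC}
The weights in \eqref{BIN} have the following properties.
\begin{enumerate}
\item[(a)] If $0\leq j\leq k\leq n/(2r)$, then $\omega_n(k,j)\leq C\nu_n(k)e^{-c(k-j)/n^\alpha}$. Moreover, $\dP(K_n>n/(2r))\leq Ce^{-cn}$.
\item[(b)] If $k\to+\infty$, $k=o(n^\alpha)$ and $j/k\to1-b$, then $\omega_n(k,j)\sim c_{\alpha,\theta}\,\nu_n(k)\,b/(1-b)$.
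\item[(c)] If $n\to+\infty$, $k\asymp n^\alpha$ and $j/k\to b$, then $\omega_n(k,j)\sim\dP(K_n=k)$.
\end{enumerate}
\end{lem}

\subsection{The contribution of typical partitions}

\begin{lem}\label{L-TYP}
Let $x\to+\infty$ with $x=o(n^{\alpha/2})$, and let $0\leq\ell_n=o(n^\alpha)$. Assume that $t_k(x)\leq C\bPhi(x/\sigma)$ for all $k>\ell_n$. Assume also that $x^2(\phi(x/\sqrt{sn^\alpha})-\phi(0))$ converges, locally uniformly in $s>0$, to a continuous function $\chi(s)\geq0$. Then
\[
\lim_{n\to+\infty}\frac{\dP(E_n,\,K_n>\ell_n)}{\bPhi(x/\sigma)}=\E\big[e^{-\chi(S_{\alpha,\theta})}\big].
\]
\end{lem}

\begin{proof}
Write $\bPhi$ for $\bPhi(x/\sigma)$ and note that $e^{-cn^\alpha}=o(\bPhi)$. Fix $\veps\in]0,1[$. By Lemma \ref{L-LOC}(a) and \eqref{SUMS}, the range $\ell_n<k<\veps n^\alpha$ contributes at most $C\veps^\rho\bPhi$, and the range $k>n/(2r)$ contributes $o(\bPhi)$.

In the range $n^\alpha/\veps<k\leq n/(2r)$, the same estimates show that the terms of \eqref{BIN} with $j\leq(1+b)k/2$ contribute at most $Ce^{-c/\veps}\bPhi$. The other terms contribute $o(\bPhi)$, since $\dP(N_k>(1+b)k/2)\leq e^{-ck}$.

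Finally, let $\veps n^\alpha\leq k\leq n^\alpha/\veps$. Here $x/\sqrt k\to0$ uniformly, so $t_k(2x)=o(\bPhi)$ by Lemma \ref{L-BIN}(a). Apply Lemma \ref{L-LOC}(c) to the terms with $|j-bk|\leq2x\sqrt k$, and Lemma \ref{L-LOC}(a) to the others. Uniformly in $k$,
\[
\dP(E_n,\,K_n=k)=(1+o(1))\,\dP(K_n=k)\big(t_k(x)-t_k(2x)\big)+O\big(\nu_n(k)t_k(2x)\big).
\]
By Lemma \ref{L-BIN}(b), $t_k(x)/\bPhi=e^{-\chi(k/n^\alpha)}+o(1)$. By \eqref{DIV}, the sum over this range, divided by $\bPhi$, converges to $\E[e^{-\chi(S_{\alpha,\theta})};\ \veps\leq S_{\alpha,\theta}\leq1/\veps]$. Let $\veps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-EXACT}(ii) and (iii)]
Here $a\geq1/2$, so $\phi(u)\geq\phi(0)+\frac43u^2$. Use the second bound of Lemma \ref{L-BIN}(a) for $u\leq(1-a)/2$, and the first one for larger $u$. This gives $t_k(x)\leq C\bPhi(x/\sigma)$ for all $k$. Hence Lemma \ref{L-TYP} applies with $\ell_n=0$, and with $\chi(s)=\phi'(0)z^3/\sqrt s$ in case (ii) and $\chi(s)=4z^4/(3s)$ in case (iii).
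\end{proof}

\subsection{The contribution of partitions with few blocks}

Assume now that $a<1/2$, $x\to+\infty$ and $x=o(n^{\alpha/2})$. Write
\[
\kappa=\kappa(a),\qquad\eta=\kappa\delta=\log\frac{1-a}a,\qquad h=\frac{x^2}\delta,\qquad R_n=\frac{x^{2\theta/\alpha}}{n^{\alpha+\theta}}\,e^{-\kappa x^2}.
\]
By Lemma \ref{L-BIN}(c), $\kappa<\phi(0)=1/(2\sigma^2)$. Since $\dP(\cN^2>t)\leq e^{-t/2}$, the term of index $d$ in $\Psi(h)$ is at most $e^{-c|h-d|}$. Thus $\Psi$ is continuous. It is clearly positive and $1$-periodic.

\begin{lem}\label{L-FEW}
Let $W_n$ be the set of $k$ such that $|x/\sqrt k-\delta|\leq\min(a,\delta)/2$. Then
\[
\dP(E_n,\,K_n\in W_n)=\big(A\Psi(h)+o(1)\big)R_n.
\]
\end{lem}

\begin{proof}
For $k\in W_n$ we have $k\asymp x^2$, so $\omega_n(k,j)\leq Cx^{2\theta/\alpha}n^{-\alpha-\theta}$ by Lemma \ref{L-LOC}(a). Put $u=x/\sqrt k$ and $z_k=\sqrt k-x/\delta$. Then $u\leq1-3a/2$ and $x|u-\delta|=\delta u|z_k|\geq\delta^2|z_k|/2$. Lemma \ref{L-BIN} gives
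\[
t_k(x)\leq Cx^{-1}\exp(-\kappa x^2-cz_k^2).
\]
Consecutive points $z_k$ are at a distance of order $1/x$. So, for fixed $M\geq2$, the indices $k\in W_n$ with $|z_k|>M$ contribute at most $Ce^{-cM^2}R_n$.

The indices with $|z_k|\leq M$ belong to $W_n$ for large $n$, and there are at most $CMx$ of them. Put $D_k=2B_k-k$. The event defining $t_k(x)$ can be written as
\[
D_k>-\delta k+2x\sqrt k=h-\delta z_k^2.
\]
The symmetry of the binomial coefficients gives
\begin{equation}\label{REFL}
\dP(D_k=d)=e^{-\eta d}\,\dP(D_k=-d)=e^{-\kappa x^2}e^{\eta(h-d)}\,\dP(D_k=-d).
\end{equation}
As $\dP(D_k=-d)\leq C/x$, the values $d>h+M$ contribute at most $CMe^{-\eta M}R_n$.

There remain the integers $d\in\,]h-\delta M^2,h+M]$, whose number is bounded. For these, $d/k\to\delta$ uniformly, so $B_k/k\to1-a$. For either sign, this means that $j/k\to1-b$. By Lemma \ref{L-LOC}(b),
\begin{equation}\label{OMEGA}
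\omega_n(k,j)\sim\delta A\,x^{2\theta/\alpha}n^{-\alpha-\theta}.
\end{equation}
The event $D_k=-d$ requires $k\equiv d\pmod 2$, and it means that
\[
B_k-ak=\frac{\delta k-d}2=\delta z_k\sqrt k+O(1).
\]
By the de Moivre-Laplace theorem, its probability is then equivalent to $(2\pi\sigma^2k)^{-1/2}e^{-\delta^2z_k^2/(2\sigma^2)}$. Since $z_{k+2}-z_k\sim k^{-1/2}$, summing over $k$ produces a Riemann sum. Uniformly in $d$,
\[
\sum_{k:\ |z_k|\leq M,\ \delta z_k^2>h-d}\dP(D_k=-d)=\frac1\delta\,\dP\big(\delta(h-d)<\sigma^2\cN^2\leq\delta^2M^2\big)+o(1).
\]
By \eqref{REFL} and \eqref{OMEGA}, the remaining terms therefore add up to
\[
AR_n\Big(\sum_{d\leq h+M}e^{\eta(h-d)}\,\dP\big(\delta(h-d)<\sigma^2\cN^2\leq\delta^2M^2\big)+o(1)\Big).
\]
As $M\to+\infty$, the last sum converges to $\Psi(h)$ uniformly in $h$, by the bound on the terms of $\Psi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T-EXACT}(i)]
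For $k\notin W_n$, Lemma \ref{L-BIN} gives $t_k(x)\leq e^{-(\kappa+c)x^2}$. By passing to subsequences, we may assume that either $x^2/\log n\to+\infty$ or $x^2=O(\log n)$.

In the first case, $\omega_n(k,j)\leq Cn^C$ shows that $\dP(E_n,\,K_n\notin W_n)=o(R_n)$. Since $\kappa<1/(2\sigma^2)$, we also have $\bPhi(x/\sigma)=o(R_n)$. So \eqref{TWO} follows from Lemma \ref{L-FEW}.

In the second case, take $\ell_n=x^6$, which exceeds all elements of $W_n$ for large $n$. By Lemma \ref{L-LOC}(a) and \eqref{SUMS}, the indices $k\leq\ell_n$ outside $W_n$ contribute at most
\[
Cx^{6\rho}n^{-\alpha-\theta}e^{-(\kappa+c)x^2}=o(R_n).
\]
For $k>\ell_n$, we have $u=x/\sqrt k<x^{-2}$, so $x^2|\phi(u)-\phi(0)|\leq C$. Hence $t_k(x)\leq C\bPhi(x/\sigma)$ by Lemma \ref{L-BIN}(a). Lemma \ref{L-TYP} applies with $\chi=0$ and gives $\dP(E_n,\,K_n>\ell_n)\sim\bPhi(x/\sigma)$. Adding the contribution of Lemma \ref{L-FEW}, we obtain \eqref{TWO}.
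\end{proof}

\subsection{Determination of the Gaussian range}

\begin{proof}[Proof of Corollary \ref{C-ZONE}]
On bounded intervals, the uniform convergence in \eqref{ZONE} follows from the asymptotic normality of $\widehat\alpha_n$. So we only need to consider levels tending to infinity, possibly along subsequences. If $\alpha=1/2$, the claim follows from Theorem \ref{T-EXACT}(iii), since the limit there equals $1$ if and only if $z=0$.

Let $\alpha\neq1/2$ and $\Delta=1/(2\alpha(1-\alpha))-\kappa(\alpha)>0$. One tail falls under case (ii) and the other under case (i), with $\kappa(a)=\kappa(\alpha)$. Hence, for $x\to+\infty$ with $x^2=O(\log n)$, the ratio in \eqref{ZONE} is equivalent to $1+e_n(x)$, where
\[
e_n(x)\asymp f_n(x)=n^{-\alpha-\theta}x^{1+2\theta/\alpha}e^{\Delta x^2}.
\]
The function $f_n$ is increasing beyond a point which does not depend on $n$. For real $s$ and large $n$, define $\xi_n(s)>0$ by
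\[
\Delta\,\xi_n(s)^2=(\alpha+\theta)\log n-\Big(\frac12+\frac\theta\alpha\Big)\log\log n+s.
\]
Then $f_n(\xi_n(s))\to((\alpha+\theta)/\Delta)^{1/2+\theta/\alpha}e^s$. If \eqref{ZONE2} holds, then for every $s$ we eventually have $x_n\leq\xi_n(s)$, and \eqref{ZONE} follows on letting $s\to-\infty$. Otherwise, $x_n\geq\xi_n(s)$ for some $s$ and infinitely many $n$, and \eqref{ZONE} fails at $x=\xi_n(s)$.
\end{proof}

\subsection{A large deviation principle with logarithmic speed}

\begin{proof}[Proof of Theorem \ref{T-LDP}]
If $p$ is not in the closure of $D$, there are $d$ and $\veps>0$ such that every $q\in D$ satisfies $|q_r-p_r|>\veps$ for some $r\leq d$. By \eqref{BIN}, Lemma \ref{L-LOC}(a) and Hoeffding's inequality,
\[
\dP(P_n\in D)\leq C\sum_{k\geq1}\nu_n(k)e^{-2k\veps^2}+Ce^{-cn}\leq Cn^{-\alpha-\theta}.
\]
If $D$ has nonempty interior, this interior contains a finitely supported vector with rational entries. Write it as the empirical distribution of integers $n_1,\ldots,n_k$, with $k$ so large that it stays in $D$ whenever $n_k$ is changed. Replace $n_k$ by $n-n_1-\cdots-n_{k-1}$. For large $n$, \eqref{REP} and \eqref{W} give $\dP(P_n\in D)\geq cp_nw_{n,k}\geq cn^{-\alpha-\theta}$.

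These two bounds imply the LDP in $\cP$. The projection on the first $d$ coordinates maps $\cP$ continuously onto the simplex. So the finite-dimensional statement follows by applying the bounds to inverse images.
\end{proof}

\section{Proof of Theorem \ref{T-EST}}\label{S4}

\subsection{A change of parameter}

The lower bound adapts the change of measure of \citet{Bah60}. The difference is that the alternative parameter stays at a fixed distance from $\alpha$, while the number of blocks is tuned to it.

\begin{proof}[Proof of \eqref{ESTLB}]
Fix $\beta\neq\alpha$ and $\veps>0$, and let $F_n=\{\sqrt{K_n}\,|T_n-\beta|>\veps x\}$. By \eqref{CONS}, there is $c_0>0$ such that $\dP_{\beta,0}(F_n)\leq e^{-c_0x^2}$ for large $n$. Put
\[
t=\frac{(1+2\veps)^2}{(\beta-\alpha)^2},\qquad k_n=\lceil tx^2\rceil.
\]
Let $q$ be the law $p_\beta$ conditioned on $[d]$, with $d$ so large that $tH(q\,|\,p_\beta)<c_0$. Let $\Omega_n=\{K_n=k_n,\,P_n=q^{(n)}\}$ be the event of Lemma \ref{L-TYPE}. Since $\log n=o(x^2)$, that lemma gives $\dP_{\beta,0}(F_n\,|\,\Omega_n)\to0$.

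Given $\Omega_n$, the partition is uniform among those with the prescribed block sizes, whatever the parameters. Hence $\dP_{\alpha,\theta}(F_n\,|\,\Omega_n)\to0$ as well. On $\Omega_n\setminus F_n$,
\[
\sqrt{K_n}\,|T_n-\alpha|\geq(1+2\veps)x-\veps x>x.
\]
Applying Lemma \ref{L-TYPE} under $\dP_{\alpha,\theta}$, we find that the lower limit in \eqref{ESTLB} is at least $-tH(q\,|\,p_\alpha)$. Let $d\to+\infty$, then $\veps\to0$, and optimize over $\beta$.
\end{proof}

\subsection{Determination of the relative entropy}

\begin{lem}\label{L-KL}
For $\alpha,\beta\in]0,1[$,
\begin{equation}\label{KL}
H(p_\beta\,|\,p_\alpha)=\int_\alpha^\beta\frac{(\beta-t)\,\Gamma(1-t)\Gamma(\beta)}{t\,\Gamma(1+\beta-t)}\,dt.
\end{equation}
The function $G(\beta)=H(p_\beta\,|\,p_\alpha)/(\beta-\alpha)^2$, extended by $G(\alpha)=\cI(\alpha)/2$, is smooth and convex on $]0,1[$. It attains its infimum $B(\alpha)$ at $\beta=\alpha$ if and only if $\alpha=\alpha_*$.
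\end{lem}

\begin{proof}
We have $\partial_t\log p_t(r)=-\sum_{i=0}^{r-1}(i-t)^{-1}$, which is $O(1+\log r)$ locally uniformly in $t\in]0,1[$. Using $\sum_{r>i}p_\beta(r)=(1-\beta)^{(i)}/i!$ and Gauss's summation theorem, we get
\[
\sum_{r=1}^\infty p_\beta(r)\,\partial_t\log p_t(r)=-\sum_{i=0}^\infty\frac{(1-\beta)^{(i)}}{i!\,(i-t)}=\frac{{}_2F_1(1-\beta,-t;1-t;1)}t=\frac{(\beta-t)\,\Gamma(1-t)\Gamma(\beta)}{t\,\Gamma(1+\beta-t)}.
\]
Integration in $t$ gives \eqref{KL}. Substituting $\beta=\alpha+h$ and $t=\alpha+sh$, we obtain
\[
G(\alpha+h)=\int_0^1(1-s)\,\frac{\Gamma(1-\alpha-sh)\,\Gamma(\alpha+h)}{(\alpha+sh)\,\Gamma(1+(1-s)h)}\,ds.
\]
This is smooth in $h$, and at $h=0$ it equals $\Gamma(\alpha)\Gamma(1-\alpha)/(2\alpha)=\cI(\alpha)/2$. The second derivative in $h$ of the logarithm of the fraction is
\[
s^2\psi'(1-\alpha-sh)+\frac{s^2}{(\alpha+sh)^2}+\psi'(\alpha+h)-(1-s)^2\psi'(1+(1-s)h).
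\]
It is positive, because $\psi'$ is positive and decreasing and $\alpha+h<1+(1-s)h$. Hence $G$ is convex, and $\alpha$ is a minimizer if and only if $G'(\alpha)=0$. Differentiation under the integral gives
\[
G'(\alpha)=\frac{\cI(\alpha)}6\Big(3\psi(\alpha)-\psi(1-\alpha)-2\psi(1)-\frac1\alpha\Big).
\]
The expression in parentheses increases strictly from $-\infty$ to $+\infty$ on $]0,1[$, so it has exactly one zero.
\end{proof}

\subsection{A nearly optimal estimator}

Only the optimality of $B(\alpha)$ remains to be proved. Fix $\alpha$. For $q\in\cP$, let $H_d(q)$ be the relative entropy of $q$ with respect to $p_\alpha$ after all sizes larger than $d$ have been merged into one class. It is a bounded continuous function of $(q_1,\ldots,q_d)$.

\begin{lem}\label{L-FIN}
For every $\veps>0$, there are $d\geq1$ and $B'>\max(0,B(\alpha)-\veps)$ such that $H_d(p_\beta)\geq B'(\beta-\alpha)^2$ for all $\beta\in]0,1[$.
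\end{lem}

\begin{proof}
The $p_\beta(r)$ are polynomials in $\beta$, so $G_d(\beta)=H_d(p_\beta)/(\beta-\alpha)^2$ extends continuously to $[0,1]$. These functions increase with $d$, and $G_d\geq2$ by Pinsker's inequality. We claim that their limit is at least $B(\alpha)$ at every point.

For $\beta\notin\{0,\alpha,1\}$, the limit is $G(\beta)$. At $\beta=\alpha$, we have $G_d(\alpha)\geq\frac12\sum_{r\leq d}(\partial_\alpha p_\alpha(r))^2/p_\alpha(r)$, which tends to $\cI(\alpha)/2=G(\alpha)$. At $\beta=0$, we have $G_d(0)=-\alpha^{-2}\log\dP(X_1>d)\to+\infty$. Finally, $G_d(1)=(1-\alpha)^{-2}\log(1/\alpha)$, which is the limit of $G(\beta)$ as $\beta\to1$, by bounded convergence in \eqref{KL}.

Thus the relatively open sets $\{G_d>B(\alpha)-\veps\}$ increase and cover $[0,1]$. One of them is the whole interval, and we take $B'=\min G_d$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T-EST}]
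With $d$ and $B'$ as above, put $R(q)=\sqrt{H_d(q)/B'}$. Let $T(q)$ be the point of $[\alpha-R(q),\alpha+R(q)]$ which is closest to $q_1$, and set $T_n=T(P_n)$. By Lemma \ref{L-FIN}, $T(p_\beta)=\beta$ for all $\beta$.

If $\beta\neq\alpha$, then $R$ is a bounded function of $(q_1,\ldots,q_d)$ which is smooth near $p_\beta$. Hence, for all $q\in\cP$,
\[
|T(q)-\beta|\leq|q_1-\beta|+|R(q)-R(p_\beta)|\leq C\|q-p_\beta\|.
\]
If $\beta=\alpha$, we have directly $|T(q)-\alpha|\leq|q_1-\alpha|\leq\|q-p_\alpha\|$. So \eqref{CONS} follows from Theorem \ref{T-MDP}, applied with parameters $(\beta,\vartheta)$, and from $J(y)\geq\|y\|^2/2$.

Lastly, $\sqrt{K_n}\,|T_n-\alpha|>x$ implies $K_nH_d(P_n)>B'x^2$. The method of types \citep[Section 2.1.1]{DZ98} gives $\dP(kH_d(L_k)>t)\leq(k+1)^{d+1}e^{-t}$. By \eqref{REP},
\[
\dP_{\alpha,\theta}\big(\sqrt{K_n}\,|T_n-\alpha|>x\big)\leq\sum_{k=1}^nw_{n,k}(k+1)^{d+1}e^{-B'x^2}\leq Cn^Ce^{-B'x^2}.
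\]
Since $\log n=o(x^2)$, this proves the theorem.
\end{proof}

\section{Conclusion}\label{S5}

The Gaussian rate function governs the moderate deviations of $Q_n$ exactly when $x_n=o(\sqrt{\log n})$. From that scale on, partitions with an atypical number of blocks must be taken into account. Theorem \ref{T-EST} shows that the resulting loss of efficiency belongs to the model and not to the estimator $\widehat\alpha_n$.

Two questions are left open. The first is to decide whether the finite exceptional set in Corollary \ref{C-BALL} is empty. The second concerns the estimators of Section \ref{S4}, which are tuned to one value of $\alpha$. We do not know whether a single estimator attains $B(\alpha)$ for all $\alpha$.

\appendix
\section{Estimates for sums of independent variables}

\subsection{Binomial tails}

\begin{proof}[Proof of Lemma \ref{L-BIN}]
Let $B'_k$ be binomial with parameters $k$ and $a+u$, and put
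\[
\lambda=\log\frac{(a+u)(1-a)}{a(1-a-u)}\geq4u.
\]
Then
\[
t_k(x)=e^{-x^2\phi(u)}\sum_{i>k(a+u)}e^{-\lambda(i-k(a+u))}\,\dP(B'_k=i).
\]
The sum is at most $1$. If $u\leq u_0$, then $\dP(B'_k=i)\leq C/\sqrt k$, so the sum is at most $Ck^{-1/2}(1-e^{-4u})^{-1}\leq C/x$. This proves (a).

Cram\'er's theorem, in the form given in \citet[Theorem 3.1]{KW14}, states that $t_k(x)\sim\sigma(x\sqrt{2\pi})^{-1}e^{-x^2\phi(u)}$ when $x\to+\infty$ and $x=o(\sqrt k)$. This is (b).

For (c), let $v(t)=1/(t(1-t))$. By Taylor's formula,
\[
\phi(u)=\int_0^1(1-s)\,v(a+su)\,ds.
\]
Thus $\phi'(0)=v'(a)/6$ and $\phi''(0)=v''(a)/12$. Since $v''\geq v''(1/2)=32$, we have $\phi''\geq8/3$. If $a\geq1/2$, then $\phi'(0)\geq0$ and the bound follows. If $a<1/2$, the function $u^2\phi(u)$ takes at $u=\delta$ the value $\kappa(a)\delta^2$, and its derivative there is $2\kappa(a)\delta$. So $\phi(\delta)=\kappa(a)$ and $\phi'(\delta)=0$, which gives the last bound.
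\end{proof}

\subsection{Local estimates for Sibuya sums}

The variable $U_1$ is positive and integer-valued with span $1$, and $\dP(U_1=\ell)=p_\ell/(1-b)$ for $\ell>r$. Let $g$ be the density of the stable law with Laplace transform $e^{-\lambda^\alpha}$. It is bounded, continuous and positive on $]0,+\infty[$. With $s_m=(m/(1-b))^{1/\alpha}$, the local limit theorem \citep[Section 50]{GK54} states that
\begin{equation}\label{LLT}
\lim_{m\to+\infty}\sup_\ell\big|s_m\dP(U_m=\ell)-g(\ell/s_m)\big|=0.
\end{equation}
The same holds for $S_k$ with the normalization $k^{1/\alpha}$. The mass function of $U_1$ is regularly varying with index $-1-\alpha$. So the local large deviation theorem of \citet{Don97}, see also \citet{DDS08}, gives
\begin{equation}\label{DONEY}
\dP(U_m=\ell)\sim m\,\dP(U_1=\ell)\qquad\text{as }\ell/m^{1/\alpha}\to+\infty,\text{ uniformly in }m\geq1.
\end{equation}

\begin{proof}[Proof of Lemma \ref{L-LOC}]
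We have $\dP(U_m=\ell)\leq Cm\ell^{-1-\alpha}$ for all $m,\ell\geq1$. This follows from \eqref{DONEY} when $\ell/m^{1/\alpha}$ exceeds a large constant. Otherwise it follows from the bound $\dP(U_m=\ell)\leq Cm^{-1/\alpha}$ given by \eqref{LLT}.

Let $n/2\leq\ell\leq n$ and $m\geq2$. Split $U_m$ into two independent sums with at least $m/3$ terms each. If $U_m=\ell$, one of them is at most $\ell/2$, and the other then takes a prescribed value which is at least $n/4$. Therefore
\[
\dP(U_m=\ell)\leq Cm\,n^{-1-\alpha}\,\dP(U_1\leq n)^{m/3}\leq Cmp_ne^{-cm/n^\alpha}.
\]
The final bound also holds for $m\in\{0,1\}$. Taking $m=k-j$ and $\ell=n-rj$, and using \eqref{W}, we obtain the first part of (a). Since $X_1$ is positive with infinite mean, Chernoff's bound gives $\dP(S_k\leq2rk)\leq e^{-ck}$. The second part of (a) follows from \eqref{REP} and $w_{n,k}\leq Cn^C$.

Under the assumptions of (b), we have $k-j\sim bk$ and $n-rj\sim n$. So \eqref{DONEY} gives $\dP(U_{k-j}=n-rj)\sim kp_nb/(1-b)$, and we conclude by \eqref{W}.

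Under the assumptions of (c), we have $s_{k-j}\sim k^{1/\alpha}\asymp n$ and $n-rj\sim n$. By the local limit theorem, both $\dP(U_{k-j}=n-rj)$ and $\dP(S_k=n)$ are equivalent to $k^{-1/\alpha}g(nk^{-1/\alpha})$. Since $\dP(K_n=k)=w_{n,k}\dP(S_k=n)$, this proves (c).
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Athreya(1994)]{Ath94} Athreya, K.B. (1994). Large deviation rates for branching processes I. Single type case. \emph{Ann. Appl. Probab.} \textbf{4}, 779--790.

\bibitem[Bahadur(1960)]{Bah60} Bahadur, R.R. (1960). On the asymptotic efficiency of tests and estimates. \emph{Sankhy\=a} \textbf{22}, 229--252.

\bibitem[Bercu and Favaro(2026)]{BF26} Bercu, B. and Favaro, S. (2026). A Gaussian process limit for the self-normalized Ewens-Pitman process. arXiv:2601.11216.

\bibitem[de Acosta(1992)]{dA92} de Acosta, A. (1992). Moderate deviations and associated Laplace approximations for sums of independent random vectors. \emph{Trans. Amer. Math. Soc.} \textbf{329}, 357--375.

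\bibitem[Dembo and Zeitouni(1998)]{DZ98} Dembo, A. and Zeitouni, O. (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

\bibitem[Denisov et al.(2008)]{DDS08} Denisov, D., Dieker, A.B. and Shneer, V. (2008). Large deviations for random walks under subexponentiality: the big-jump domain. \emph{Ann. Probab.} \textbf{36}, 1946--1991.

\bibitem[Doney(1997)]{Don97} Doney, R.A. (1997). One-sided local large deviation and renewal theorems in the case of infinite mean. \emph{Probab. Theory Related Fields} \textbf{107}, 451--465.

\bibitem[Favaro and Feng(2015)]{FF15} Favaro, S. and Feng, S. (2015). Large deviation principles for the Ewens-Pitman sampling model. \emph{Electron. J. Probab.} \textbf{20}.

\bibitem[Favaro et al.(2018)]{FFG18} Favaro, S., Feng, S. and Gao, F. (2018). Moderate deviations for Ewens-Pitman sampling models. \emph{Sankhy\=a A} \textbf{80}, 330--341.

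\bibitem[Feng and Hoppe(1998)]{FH98} Feng, S. and Hoppe, F.M. (1998). Large deviation principles for some random combinatorial structures in population genetics and Brownian motion. \emph{Ann. Appl. Probab.} \textbf{8}, 975--994.

\bibitem[Fleischmann and Wachtel(2008)]{FW08} Fleischmann, K. and Wachtel, V. (2008). Large deviations for sums indexed by the generations of a Galton-Watson process. \emph{Probab. Theory Related Fields} \textbf{141}, 445--470.

\bibitem[Garza and Wang(2026)]{GW26} Garza, J. and Wang, Y. (2026). Second-order fluctuations for a phase transition in random partitions. arXiv:2607.01946.

\bibitem[Gnedenko and Kolmogorov(1954)]{GK54} Gnedenko, B.V. and Kolmogorov, A.N. (1954). \emph{Limit Distributions for Sums of Independent Random Variables}. Addison-Wesley.

\bibitem[Hoeffding(1963)]{Hoe63} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} \textbf{58}, 13--30.

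\bibitem[Kabluchko and Wang(2014)]{KW14} Kabluchko, Z. and Wang, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. \emph{Stochastic Process. Appl.} \textbf{124}, 2824--2867. arXiv:1211.3301.

\bibitem[Kearns and Saul(1998)]{KS98} Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. \emph{Proc. 14th Conference on Uncertainty in Artificial Intelligence}, 311--319.

\bibitem[Koriyama(2025)]{Kor25} Koriyama, T. (2025). Asymptotic inference for exchangeable Gibbs partitions. arXiv:2506.21527.

\bibitem[Koriyama et al.(2022)]{KMK22} Koriyama, T., Matsuda, T. and Komaki, F. (2022). Asymptotic mixed normality of maximum likelihood estimator for Ewens-Pitman partition. arXiv:2207.01949.

\bibitem[Ledoux(1992)]{Led92} Ledoux, M. (1992). Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{28}, 267--280.

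\bibitem[Maller and Shemehsavar(2026)]{MS26} Maller, R. and Shemehsavar, S. (2026). Limit theorems for the Pitman-Yor frequency spectrum. arXiv:2607.23401.

\bibitem[Ney and Vidyashankar(2003)]{NV03} Ney, P.E. and Vidyashankar, A.N. (2003). Harmonic moments and large deviation rates for supercritical branching processes. \emph{Ann. Appl. Probab.} \textbf{13}, 475--489.

\bibitem[Pitman(1995)]{Pit95} Pitman, J. (1995). Exchangeable and partially exchangeable random partitions. \emph{Probab. Theory Related Fields} \textbf{102}, 145--158.

\bibitem[Pitman(2006)]{Pit06} Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer.

\bibitem[Shao(1995)]{Shao95} Shao, Q.-M. (1995). On a conjecture of R\'ev\'esz. \emph{Proc. Amer. Math. Soc.} \textbf{123}, 575--582.

\bibitem[Wang(2026)]{Wang26} Wang, Y. (2026). On central limit theorems for Ewens-Pitman model. arXiv:2603.16431.

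\bibitem[Yao(2026)]{Yao26} Yao, N. (2026). Moderate deviations for random-indexed cluster counts in hierarchical Pitman-Yor models. arXiv:2610.05328.

\end{thebibliography}

\end{document}
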